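# The MDS-Reservation(t) Queue: The Throughput Loss up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data center that stores its files under an $(n,k)$ Maximum-Distance-Separable (MDS) code can serve a read from any $k$ of its $n$ servers. The resulting "MDS queue" is analysed through the MDS-Reservation(t) policies of Shah, Lee and Ramchandran, which let the servers look only $t$ requests into the buffer. This restriction costs a fraction $\varepsilon$ of the maximum throughput. The known general guarantee is $\varepsilon=O(n^{-2})$ for fixed $k$ and $t\ge1$. It does not improve with $t$, and it does not cover codes of constant rate.

In this paper, for Poisson arrivals and identical exponential servers, we determine $\varepsilon$ up to absolute constant factors for all $2\le k\le n$ and all $t\ge0$. Our formula is asymptotically exact, uniformly in $t$, as $k/n\to0$. In particular, $\varepsilon\sim\frac1k\binom{k+t}{t+2}n^{-(t+1)}$ for fixed $t$ and $k=o(n)$. For every fixed code with $2\le k<n$, the loss decays exponentially in $t$, and we identify the exponent. We also bound the average latency on both sides in terms of the maximum throughput.

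## I. Introduction

Erasure codes protect data at a much lower storage cost than replication, but their effect on latency is harder to predict. Under an $(n,k)$ MDS code, a read request consists of $k$ jobs that must be served by $k$ distinct servers. A scheduler that never idles a server unnecessarily must remember which servers have worked on which requests, and this record has unbounded size.

Shah, Lee and Ramchandran [1] proposed keeping the record only for the first $t$ waiting requests. The resulting MDS-Reservation(t) queue is a quasi-birth-death (QBD) process, and it serves both as a practical policy and as a computable bound on the MDS queue. They observed numerically that small values of $t$ perform very well.

Their analytical guarantee on the quality of this approximation is [1, Theorem 8]. With service rate $\mu$, the MDS queue has maximum throughput $n\mu/k$. Write that of MDS-Reservation(t) as
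$$\lambda^*=(1-\varepsilon)\frac{n\mu}{k},\qquad \varepsilon=\varepsilon(n,k,t). \tag{1}$$
The theorem states that $\varepsilon=O(n^{-2})$ when $k$ is constant and $t\geq 1$, and it evaluates $\varepsilon$ for $t=1$ and $k\in\{2,3\}$. It leaves open how much a larger window helps, and what happens when $k$ is comparable to $n$.

We answer both questions. Define
$$\Lambda=\frac{(n-k)^2}{nk}\sum_{j\ge1}\binom{kj+t}{j+t+1}\frac{(n-1)^{(k-1)j-1}}{n^{kj+t}}. \tag{2}$$
We show that $\varepsilon$ is within absolute constant factors of $\Lambda$ whenever $(n-k)(t+1)\ge k$. In the remaining range, where the code has few parities, $\varepsilon$ follows a different law, of order $1/(t+1)$ up to a logarithm that we also determine.

Section II describes the model and Section III discusses related literature. Section IV sets out the approach and notation. Sections V and VI state the results on throughput and latency, and Section VII lists open problems. All proofs are in the appendix.

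## II. The System Model

**Definition 1 (MDS queue [1]).** Batches of $k$ jobs arrive at an infinite buffer as a Poisson process of rate $\lambda$. There are $n$ servers, and the jobs of a batch must go to distinct servers. Service times are independent and exponential with rate $\mu$. A free server takes a job from the earliest waiting batch that it has not yet served.

Under MDS-Reservation(t), a batch beyond the first $t$ waiting ones can begin service only if all its jobs can begin together. We use the following equivalent description, in which a free server reserves its next job in advance. It differs from that of [1] only in fixing which of several interchangeable idle servers an arriving batch uses.

**Algorithm 1 (MDS-Reservation(t)).** Number the batches in order of arrival, and let $A$ be the number that have arrived.

- At time zero, and whenever it completes a job, a server *claims* the earliest batch, arrived or not, that it has not claimed before and that has fewer than $k$ claims.
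- A batch with $k$ claims is *full*. Let $F$ be the number of full batches.
- Server $i$ starts work on its latest claim $c_i$ as soon as $c_i\le\min(A,F+t)$. Until then it is idle.

A server claims a batch only after claiming every earlier batch that is not full. Hence batches become full in order, and the waiting batches are $F+1,\dots,A$.

**Example 1.** Let $n=4$, $k=2$, $t=1$, and let the buffer be long. Suppose server 2 finishes two jobs before any other server finishes one. It first claims and serves batch $F+1$. It then claims batch $F+2$ and idles. The next completion elsewhere fills batch $F+1$ and releases server 2. Here $\varepsilon=1/25$ by [1], while $\Lambda=1/27$.

## III. Related Literature

### A. Queueing analysis of coded storage

Huang et al. [2] analysed the case $t=1$, $k=2$. The hierarchy and the $O(n^{-2})$ bound are due to [1]; see also the journal version [3]. The survey of Aggarwal and Lan [4, Theorem 2.3] records the same bound. We know of no later improvement for general $k$.

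### B. Assembly queues and entanglement switches

When its buffer never empties, MDS-Reservation(t) is the same Markov chain as a switch with $n$ links that stores up to $t+1$ items per link and assembles items from any $k$ distinct links. Vardoyan et al. [5] solved this chain for $k=2$. In our notation, and for $n\geq3$, their result is
$$\varepsilon=\frac{n-2}{2(n-1)^{t+2}-n}.$$
For general $k$ and infinite storage, Nain et al. [6] proved stability when $k<n$ and computed the mean number of stored items. Their arXiv version conjectures a finite second moment, which follows from Lemma 1 below. Mathieu [7] treats stabilizability with unequal link rates. These works do not estimate the finite-storage loss for general $k$.

### C. Techniques

Our particle description is a lattice relative of the Atlas model [8]. The majorization coupling is that of Azar et al. [9], and exponential potentials are standard in load balancing [10]. The random walk facts we need are classical [11], [12]. The latency bound uses the relative value function of the saturated system, following Grosof et al. [13].

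## IV. Our Approach and Notation

Set $\mu=1$ and
$$B=t+1,\quad m=n-k,\quad \kappa=k-1,\quad R=\frac kn,\quad \rho=\frac{k-1}{n-1}.$$
For $k\ge2$ we have $R/2\le\rho\le R$. The letters $c,C$ denote positive absolute constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$.

**The saturated system.** By the drift criterion for QBD processes [14], $\lambda^*$ is the growth rate of $F$ when $A=\infty$. In that system, call $h_i=(c_i-F)^+$ the *height* of server $i$. At most $k-1$ heights are positive, and server $i$ is idle exactly when $h_i=B$.

Each height below $B$ increases by one at rate 1. If this makes $k$ heights positive, those $k$ heights decrease by one and $F$ increases by one. We call this a *firing*. A firing that does not involve server 1 is a *skip*.

The chain $h$ is irreducible and symmetric in the servers. Let $S=\sum_ih_i$, and let $Z$ be the number of idle servers. In steady state,
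$$k\lambda^*=n-\mathbb EZ,\qquad \varepsilon=\mathbb EZ/n=\mathbb P(h_1=B). \tag{3}$$
We also allow $B=\infty$, and write $\mathbb P_\infty,\mathbb E_\infty$ for that steady state. A *step* is one job completion. The *flat* state is $h=0$.

**Positions.** Put $p_i=F+h_i$, so that $F=\min_ip_i$. An event of the rate-1 clock of server $i$ replaces $p_i$ by $\min(p_i+1,F+B)$, and then raises every coordinate to at least the $k$th largest. This map preserves the coordinatewise order and commutes with adding a constant to all coordinates. We refer to these two properties as *monotonicity*.

**Particles.** The $k$ largest positions $y_1,\dots,y_k$ form a Markov chain. Each of these $k$ particles moves up at rate 1, unless it is *blocked* at $F+B$. An extra clock of rate $m$ moves a lowest particle $l^*$. We have $F=\min_l y_l$ and $S=\sum_l y_l-kF$.

**A random walk.** Let $U_r$ start at 0 and take independent steps, equal to $+\kappa$ with probability $1/n$ and to $-1$ otherwise. Put $\psi(x)=\mathbb P(\sup_{r\geq0}U_r\ge x)$.

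Away from skips and idle periods, the quantity $kh_1-S$ moves like this walk. Skips occur at rate about $m/k$, which suggests that $\varepsilon\approx\frac mk\psi(\kappa B+1)$, and this expression equals $\Lambda$. The main difficulty is to control the other $n-1$ heights, uniformly in all parameters, on the rare event that server 1 is idle.

## V. Maximum Throughput

Our main result covers every code and every window.

**Theorem 1.** *Let $2\le k\le n$ and $t\ge0$. The following hold with absolute constants.*

*(a) If $(n-k)(t+1)\ge k$, then $\varepsilon\asymp\Lambda$.*

*(b) If $(n-k)(t+1)<k$, then*
$$\varepsilon\asymp\min\Big\{1,\frac{L}{t+1}\Big\},\qquad\text{where } L=\ln\Big(2+\frac{k}{1+(n-k)(t+1)}\Big).$$

For codes of low rate, the formula is asymptotically exact.

**Theorem 2.** *If $2\le k\le n/2$, then for every $t\ge0$,*
$$|\varepsilon/\Lambda-1|\le C(k/n)^{1/12}.$$
*In particular, if $t$ is fixed, $k\geq2$ and $k/n\to0$, then*
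$$\varepsilon=(1+o(1))\,\frac1k\binom{k+t}{t+2}\,n^{-(t+1)}. \tag{4}$$

Thus, for fixed $k$, each additional place in the window gains a factor of order $n$. For $t=1$, (4) gives $\frac12n^{-2}$ when $k=2$ and $\frac43n^{-2}$ when $k=3$, matching the two exact formulas of [1].

For $2\le k<n$, let $s>1$ be the root of
$$1+s+\dots+s^{k-1}=n,$$
and put $z=s^{k-1}$.

**Corollary 3.** *Let $2\le k<n$. Then $n/k\le z\le(n/k)^2$. If $(n-k)(t+1)\ge k$, then*
$$c\,\frac{n-k}{k}\,z^{-(t+2)}\le\varepsilon\le C\,\frac{n-k}{k}\,z^{-(t+1)}.$$

For example, $z\approx3.35$ for a $(10,5)$ code and $z\approx1.88$ for a $(14,10)$ code. For a fixed code with $2\le k<n$, the smallest window that sustains a fraction $1-\delta$ of the MDS throughput is $\ln(1/\delta)/\ln z+O(1)$ as $\delta\to0$.

## VI. Latency

The latency of a batch runs from its arrival until all its jobs are complete. The next result shows that $\lambda^*$ governs the average latency under heavy load.

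**Theorem 4.** *Let $2\le k\le n$, $t\geq0$, $\mu=1$ and $0<\lambda<\lambda^*$. The average latency $D$ of MDS-Reservation(t) satisfies*
$$\frac1{2(\lambda^*-\lambda)}-\frac{\lceil n/k\rceil}{\lambda}\;\le\; D\;\le\;\frac1{\lambda^*-\lambda}+\frac{2t+1+\lceil n/k\rceil}{\lambda}+\sum_{j=1}^k\frac1j .$$

When $\lambda=(1-\delta)n/k$, the leading terms are $\frac12$ and $1$ times $\frac{k}{n(\delta-\varepsilon)}$.

## VII. Discussion and Open Problems

We have not optimized the absolute constants, and the values that the proofs give are too large for numerical use. It remains open to find the exact leading constant when $k/n$ tends to a positive limit and $t$ is fixed. Theorem 4 does not quantify the latency gap between MDS-Reservation(t) and the MDS queue at moderate load. Our arguments also rely on identical servers and exponential service times.

## References

[1] N. B. Shah, K. Lee, K. Ramchandran, "The MDS queue: Analysing the latency performance of erasure codes," arXiv:1211.5405.

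[2] L. Huang, S. Pawar, H. Zhang, K. Ramchandran, "Codes can reduce queueing delay in data centers," *Proc. IEEE ISIT*, 2012.

[3] K. Lee, N. B. Shah, L. Huang, K. Ramchandran, "The MDS queue: Analysing the latency performance of erasure codes," *IEEE Trans. Inf. Theory*, 2017.

[4] V. Aggarwal, T. Lan, "Modeling and optimization of latency in erasure-coded storage systems," arXiv:2005.10855.

[5] G. Vardoyan, S. Guha, P. Nain, D. Towsley, "On the stochastic analysis of a quantum entanglement switch," arXiv:1903.04420.

[6] P. Nain, G. Vardoyan, S. Guha, D. Towsley, "On the analysis of a multipartite entanglement distribution switch," arXiv:2212.01784.

[7] F. Mathieu, "Online stochastic matchings: Stability on hypergraphs," arXiv:2607.18935.

[8] A. Banner, R. Fernholz, I. Karatzas, "Atlas models of equity markets," *Ann. Appl. Probab.*, 2005.

[9] Y. Azar, A. Broder, A. Karlin, E. Upfal, "Balanced allocations," *SIAM J. Comput.*, 1999.

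[10] Y. Peres, K. Talwar, U. Wieder, "Graphical balanced allocations and the $(1+\beta)$-choice process," *Random Struct. Algorithms*, 2015.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, ch. XII.

[12] H. U. Gerber, "Mathematical fun with the compound binomial process," *ASTIN Bulletin*, 1988.

[13] I. Grosof, Y. Hong, M. Harchol-Balter, A. Scheller-Wolf, "The RESET and MARC techniques, with application to multiserver-job analysis," *Performance Evaluation*, 2023.

[14] M. F. Neuts, *Matrix-Geometric Solutions in Stochastic Models*, 1981.

## Appendix: Proofs of Theorems

Parts A–E concern the saturated system. Parts A–C assume $k<n$.

### A. Preliminaries

Let $\bar y=F+S/k$ be the mean position of the particles. A move of particle $l$ increases $\sum_j(y_j-\bar y)^2$ by $2(y_l-\bar y)+\kappa/k$. For finite $B$, and also when $k=n$, stationarity therefore gives
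$$2\,\mathbb E\Big[Z\Big(B-\frac Sk\Big)\Big]+\frac{2m}{k}\,\mathbb ES=(n-\mathbb EZ)\frac\kappa k. \tag{5}$$

**Lemma 1.** *Let $B=\infty$, start flat, and let $S(r)$ be the value of $S$ after $r$ steps. Then*
$$\mathbb E\,R^{-5S(r)/6}\le(17R^{-5/6})^{\kappa}.$$
*The chain is positive recurrent, and the same bound holds in steady state.*

*Proof.* Let $\omega=R^{-5/6}$. For a set $I$ of $j\le\kappa$ particles, put
$$X_I=\sum_ly_l-\frac{k}{k-j}\sum_{l\notin I}y_l,\qquad f_j(r)=\mathbb E\sum_{|I|=j}\omega^{X_I(r)}.$$
Then $f_0=1$ and $S=\max_{|I|=\kappa}X_I$.

A move inside $I$ multiplies $\omega^{X_I}$ by $\omega$. A move outside $I$ multiplies it by $\nu=\omega^{-j/(k-j)}$. If $l^*\in I$, then $X_I\le X_{I\setminus\{l^*\}}$, because adding a lowest particle to the complement cannot raise its average. Hence, for $j\geq1$,
$$f_j(r+1)\le\Big(1-\frac\delta n\Big)f_j(r)+\frac mn(\omega-\nu)f_{j-1}(r),\qquad \delta=n(1-\nu)-j(\omega-\nu)\leq n.$$

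The inequality $1/\nu\ge1+\frac j{k-j}(1-1/\omega)$ rearranges to $j(\omega-\nu)\le k\omega(1-\nu)$. Thus $\delta\ge(n-k\omega)(1-\nu)>0$, and
$$\frac{m(\omega-\nu)}\delta\le\frac{k\gamma}j,\qquad\text{where }\gamma=\frac{m\omega}{n-k\omega}=\omega\,\frac{1-R}{1-R^{1/6}}\in[1,6\omega].$$
Since $f_j(0)=\binom kj\le k^j/j!$, induction on $j$ and $r$ gives $f_j(r)\le(k\gamma)^j/j!$.

Finally, $k^\kappa/\kappa!\le e^\kappa$ and $6e<17$. The bound implies tightness, hence positive recurrence, and it passes to the steady state by averaging over $r$. ∎

For $B=\infty$ and a flat start, let $T_j$ be the step of the $j$th firing. Let $W_j=T_j-kj$, which is the value of $S$ just after that firing. For finite $B$, let $\widetilde W$ have the steady-state law of $S$ just after a firing.

**Lemma 2.** *(i) If $\phi\ge0$ is convex and nondecreasing in both arguments, then for every finite $B$,*
$$\mathbb E\,\phi(h_1,S)\le\frac nm\,\mathbb E_\infty\phi(h_1,S).$$
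*(ii) The $W_j$ increase stochastically to a limit $W$, and $\widetilde W\le_{\rm st}W$. Moreover,*
$$\mathbb EW=\frac{k\kappa}{2m},\qquad \mathbb P(W\ge v)\le17^kR^{5v/6}\quad(v\ge0).$$

*Proof.* Sort the particles in decreasing order. For vectors with equal sums, write $y\preceq y'$ if each partial sum of $y$ is at most the corresponding one of $y'$.

This relation survives incrementing rank $l$ of $y$ and rank $l'\le l$ of $y'$ and sorting again [9]. To see this, it suffices to take $l=l'$. The $j$th partial sum of $y$ grows exactly when $y_l\ge y_j$. A violation would therefore need equal $j$th partial sums, $l>j$, $y_l=y_j$ and $y'_l<y'_j$. But then $y'_j\le y_j$, so the $l$th partial sum of $y'$ was already too small.

A step increments rank $\min(l,k)$, where $l$ is uniform on $\{Z+1,\dots,n\}$. For $B=\infty$, it is uniform on $\{1,\dots,n\}$. From flat starts we can thus couple the two systems so that $y^B(r)\preceq y^\infty(r)$ for all $r$.

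(i) The sum $\sum_{i=1}^n\phi(h_i,S)$ is a symmetric convex function of $y$, so it respects $\preceq$. Average over $r$. The finite chain observed at its steps has stationary law $\pi(h)(n-Z)/(n-\mathbb EZ)$, where $\pi$ is the continuous-time stationary law. This is at least $\frac mn\pi(h)$, and symmetry in the servers gives (i).

(ii) The coupling gives $\min y^B(r)\ge\min y^\infty(r)$. So the finite system reaches its $j$th firing in no more steps than the infinite one.

After $k$ steps the infinite system satisfies $y\succeq(1,\dots,1)$. The same coupling gives $T_{j+1}\ge_{\rm st}k+T_j$, that is, $W_{j+1}\ge_{\rm st}W_j$.

For an integer $v\ge1$, the event $W_j\ge v$ implies $S(kj+v-1)\ge\kappa+v$. Lemma 1 then gives the tail bound. Averaging over $j$ shows that $\widetilde W\le_{\rm st}W$, and that $W$ is the steady-state value of $S$ after a firing when $B=\infty$.

The computation behind (5), with $Z=0$, gives $\mathbb E_\infty S=n\kappa/(2m)$, as in [6]. Stationarity of $S^2$ gives $2\mathbb E_\infty S+1=2\mathbb EW+k$. These two identities determine $\mathbb EW$. ∎

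Primes, as in $S'$, $T_j'$ and $W'$, will refer to the $(n-1,k-1)$ system with $B=\infty$. Its code rate is $\rho$. If $k=2$, then $S'=W'=0$.

Let $\Pi(x)=1+x+\dots+x^\kappa$, so that $\Pi(s)=n$. The following facts come from the AM–GM inequality, the bound $\Pi(s)\le kz$, and the convexity of $\Pi$:
$$\frac1R\le z\le\frac1{R^2},\qquad s\le\rho^{-2/k},\qquad s-1\le\frac{2m}{k\kappa}. \tag{6}$$
The equation for $s$ also says that $\mathbb Es^{U_1}=1$, or equivalently $z-1=(n-1)(1-1/s)$.

**Lemma 3** (classical; see [11], [12]). *Let $M=\sup_rU_r$, and let $x$ be an integer.*

*(i) $\sum_r\mathbb P(U_r=x)=\psi(x)/(1-R)$.*

*(ii) $\psi(x)\le s^{-x}$. If $x\ge1$, then $\psi(x)\ge s^{-(x+\kappa-1)}$.*

*(iii) $M$ is a sum of $N$ independent uniform variables on $\{1,\dots,\kappa\}$, where $N$ is independent of them and $\mathbb P(N\ge i)=\rho^i$. Consequently, $\psi(x+\kappa)\le\rho\psi(x)$ for $x\ge1$, and $\mathbb P(x\le M<x+\kappa)\le(1-\rho)e^\rho$ for all $x$.*

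*Proof.* The walk has drift $-(1-R)$ and descends by unit steps. It therefore visits $x$ exactly when $M\ge x$, and then does so $1/(1-R)$ times on average. This is (i). Part (ii) is optional stopping for the martingale $s^{U_r}$.

By duality, the ascending ladder height puts equal mass on $1,\dots,\kappa$. Since $s+\dots+s^\kappa=n-1$, each mass is $1/(n-1)$. This gives the law of $M$, and conditioning on the first summand gives the first consequence.

The law of $M$ is $1-\rho$ times a renewal measure. Among intervals of $\kappa$ integers, that measure is largest on $[0,\kappa-1]$, where it equals $(1+\frac1{n-1})^{\kappa-1}\le e^\rho$. ∎

The walk is at $\kappa B+1$ exactly when it has made $B+j$ up-steps and $\kappa j-1$ down-steps for some $j\ge1$. So (2) and Lemma 3 give
$$\Lambda=\frac mk\psi(\kappa B+1),\qquad \frac mkz^{-B-1}\le\Lambda\le\frac mkz^{-B},\qquad \Lambda\le\frac mk\rho^{B+1}\le R. \tag{7}$$

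**Lemma 4.** *Let $u=kh_1-S$ and $I_i=\mathbf 1\{h_i=B\}$. Suppose that $f(x+\kappa)+(n-1)f(x-1)=nf(x)$ for all $x\le\kappa B$. Then*
$$\mathbb E\big[I_1(f(u+\kappa)-f(u))\big]-\sum_{i\ne1}\mathbb E\big[I_i(f(u)-f(u-1))\big]=(1-\varepsilon)\frac mk\,\mathbb E\big[f(-\widetilde W)-f(-\widetilde W-k)\big]. \tag{8}$$
*Furthermore,*
$$\frac\varepsilon{1-\varepsilon}\ge e^{-\rho}\,\frac mk\,\mathbb E\,\psi(\kappa B+1+W)\ge e^{-2}\,\frac mk\,z^{-B-1}. \tag{9}$$

*Proof.* Split each step into an increment and a possible firing. The increment changes $u$ by $+\kappa$ for server 1 and by $-1$ for any other server. Since $u\le\kappa B$, these changes would give $f(u)$ zero drift if no server were idle. The left side of (8) is the drift removed by idling.

A firing leaves $u$ unchanged unless it is a skip. A skip takes $u$ from $-\widetilde W-k$ to $-\widetilde W$. By symmetry, a firing is a skip with probability $m/n$, independently of $\widetilde W$. Skips thus have rate $\lambda^*m/n=(1-\varepsilon)m/k$, and stationarity of $f(u)$ gives (8).

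Now take the nondecreasing function $f(x)=\psi(\kappa B+1-x)$, which satisfies the hypothesis by first-step analysis. By Lemma 3(iii), the left side of (8) is at most $\varepsilon(1-\rho)e^\rho$, and the expectation on the right is at least $(1-\rho)\mathbb E\psi(\kappa B+1+\widetilde W)$. Since $\widetilde W\le_{\rm st}W$, the first inequality in (9) follows.

The second follows from Lemma 3(ii) and Jensen's inequality, because $s^{\mathbb EW}\le e$ by (6) and Lemma 2. ∎

### B. Codes of low rate

Fix an integer $b\ge1$. For $j\geq1$ and an integer $w$, put $a=b+j$ and $d=\kappa j-1+w$. Define
$$g_j(w)=\binom{a+d}{a}n^{-a}\Big(1-\frac1n\Big)^d,\qquad q_j(w)=\frac a{d+1},\qquad G_b(w)=\sum_{j\ge1}g_j(w),$$
with $g_j(w)=0$ when $d<0$.

By Lemma 3(i), $G_b(w)$ is finite, and it equals $\psi(\kappa b+1-w)/(1-R)$ when $w\le0$. For $d\ge0$,
$$g_j(w+1)=\big(1+q_j(w)\big)\Big(1-\frac1n\Big)g_j(w). \tag{10}$$

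**Lemma 5.** *Let $R\le1/2$ and $\sigma=1+101(s-1)$. For $w\ge-\kappa/2$,*
$$\sum_jq_j(w)g_j(w)\le(\sigma-1)G_b(w),\qquad\text{and hence}\qquad G_b(w+1)\le\sigma G_b(w).$$

*Proof.* Write $q=q_j(w)$. Since $d+1\ge\kappa/2$, we have $d+i\le3(d+1)$ for $i\le\kappa$. Therefore
$$\frac{g_{j+1}(w)}{g_j(w)}=\frac{(1-1/n)^\kappa}{n}\cdot\frac{a+d+1}{a+1}\prod_{i=1}^\kappa\Big(1+\frac{a+1}{d+i}\Big)\ge\frac1{en}\cdot\frac{1+q}{2q}\Big(1+\frac q3\Big)^\kappa\ge\frac{\Pi(1+q/3)}{6en}.$$
If $q\ge3(s-1)$, convexity gives $\Pi(1+q/3)\ge mq/(3(s-1))$. As $m\geq n/2$, it follows that $qg_j(w)\le36e(s-1)g_{j+1}(w)$. Otherwise $qg_j(w)\le3(s-1)g_j(w)$. Sum over $j$, note that $3+36e<101$, and apply (10). ∎

**Lemma 6.** *There is an absolute constant $R_0\in(0,1/2)$ such that $|\varepsilon/\Lambda-1|\le CR^{1/12}\le1/2$ whenever $R\le R_0$.*

*Proof. Lower bound.* Lemma 5 with $b=B$ gives $\psi(\kappa B+1+w)\ge\sigma^{-w}\psi(\kappa B+1)$ for $0\le w\le\kappa/2$. Thus, for every $w\ge0$,
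$$\psi(\kappa B+1+w)\ge\big(1-w(\ln\sigma+2/\kappa)\big)\psi(\kappa B+1).$$
Here $\ln\sigma\le101\ln s\le202\ln(1/R)/\kappa$, and $\mathbb EW\le\kappa R$. Combining this with (9) and $\Lambda\le R$ gives $\varepsilon\ge(1-CR\ln(1/R))\Lambda$.

*Upper bound.* Consider the stationary system with $B=\infty$. For $b\ge1$, the height $h_1$ jumps from $b$ to $b+1$ at rate $\mathbb P_\infty(h_1=b)$. It jumps back at the same rate. Hence $\mathbb P_\infty(h_1=b)$ equals $m/k$ times the expected number of jumps from $b+1$ to $b$ between two consecutive skips.

Start just after a skip, and renumber the batches so that $F=0$. Run an auxiliary system on servers $2,\dots,n$, with the same initial claims and the same completions, in which a batch is full at $k-1$ claims.

Until the next skip, these servers make identical claims in both systems. Indeed, every batch filled in the real system has $k-1$ claims from them. Conversely, one of them claiming a batch that already has $k-1$ such claims would cause a skip.

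Let $\widehat T_j$ be the number of completions by servers $2,\dots,n$ needed to fill batch $j$ in the auxiliary system. It is independent of how these completions interleave with those of server 1. By monotonicity and Lemma 2, $\widehat T_j-\kappa j\le_{\rm st}W'$.

Suppose the $j$th firing precedes the next skip and takes $h_1$ from $b+1$ to $b$. Then it is caused by the $\widehat T_j$th completion of the other servers, and exactly $b+j$ completions of server 1 precede it. Consequently,
$$\mathbb P_\infty(h_1=b)\le\frac mk\sum_{j\ge1}\mathbb E\,g_j(\widehat T_j-\kappa j).$$

For $w<0$ and $d\geq0$ we have $q_j(w)>1/\kappa\geq1/(n-1)$, so $g_j$ is nondecreasing up to $w=0$. Hence (10) gives, for every integer $w$,
$$g_j(w)\le g_j(0)+\sum_{0\le v<w}q_j(v)g_j(v).$$
The right side is nondecreasing in $w$, so we may substitute $W'$. Lemma 5 then gives
$$\mathbb P_\infty(h_1=b)\le\frac mk\,G_b(0)\,\mathbb E\Big[1+(\sigma-1)\sum_{0\le v<W'}\sigma^v\Big]=\frac mk\,G_b(0)\,\mathbb E\sigma^{W'}.$$
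By Lemma 3(iii), $G_{b+1}(0)\le\rho G_b(0)$. Applying Lemma 2(i) with $\phi=(h_1-B+1)^+$, we obtain
$$\varepsilon\le\frac1{1-R}\sum_{b\ge B}(b-B+1)\,\mathbb P_\infty(h_1=b)\le\frac{\mathbb E\sigma^{W'}}{(1-R)^4}\,\Lambda .$$

It remains to show that $\mathbb E\sigma^{W'}\le1+CR^{1/12}$. This is trivial for $k=2$, so let $k\ge3$.

We have $\sigma\le\min(101s,s^{101})$ and $s\le\rho^{-2/k}$. If $R_0\le101^{-12}$, it follows that $\sigma\le\rho^{-\beta}$ with $\beta=\min(3/4,202/k)$. Put $Y=\beta W'\ln(1/\rho)$, so that $\sigma^{W'}\le e^Y$. Lemma 2(ii) gives $\mathbb EY\le CR\ln(2/R)$. Since $4\beta/3\le1$, it also gives
$$\mathbb P(Y\ge y)\le\big(17^ke^{-5y/(6\beta)}\big)^{4\beta/3}\le Ce^{-10y/9}.$$
For any $y_0\geq0$, therefore,
$$\mathbb Ee^Y-1=\int_0^\infty e^y\,\mathbb P(Y>y)\,dy\le e^{y_0}\mathbb EY+Ce^{-y_0/9}.$$
Take $e^{y_0}=R^{-3/4}$. Finally, decrease $R_0$ so that $CR_0^{1/12}\le1/2$. ∎

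### C. Codes of rate bounded away from zero

**Lemma 7.** *There is an absolute constant $C_1\geq1$ such that $\varepsilon\le C\frac mkz^{-B}$ whenever $R_0\le R<1$ and $mB\ge4C_1n$.*

*Proof.* Put $x=C_1n^2/m$. We split the event $\{h_1=B\}$ according to whether $S-h_1\ge x$.

*Step 1: the other heights have a large sum.* Let $V=h_1+(S-h_1)/24$. We claim that
$$\mathbb P_\infty(V\ge y)\le C^nz^{-y}\qquad\text{for all real }y. \tag{11}$$

Observe the stationary system with $B=\infty$ at step 0. For $r\ge0$, define three quantities:

- $S_0$ is the value of $S$ at step $-r$.
- $U_r$ is the walk formed by the last $r$ steps, with $+\kappa$ for each completion of server 1.
- $S'$ is the final total height of an $(n-1,k-1)$ system started flat at step $-r$ and driven by the completions of the other servers.

Suppose $-r$ is the last step at which $h_1=0$. After it, the other servers follow the $(n-1,k-1)$ dynamics. By monotonicity, they fire at least as often as the system started flat. Hence, at step 0,
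$$\kappa h_1\le U_r+S',\qquad S-h_1\le S_0+S'.$$
So $\kappa V\le U_r+Y_r$, where $Y_r=(1+\kappa/24)S'+(\kappa/24)S_0$.

Now fix $r$, without conditioning on its being that last step. Given $U_r$, the variables $S'$ and $S_0$ are independent, and each satisfies the bound of Lemma 1 for its own system. By (6),
$$s^{\frac{10}9(1+\kappa/24)}\le\rho^{-5/6}\ \ (k\ge3),\qquad s^{\frac{10}9\cdot\frac\kappa{24}}\le R^{-5/6}.$$
Recall that $S'=0$ if $k=2$, and that $\rho\ge R_0/2$. Thus $\mathbb E[s^{10Y_r/9}\mid U_r]\le C^n$.

Sum over $r$, and use Lemma 3(i)–(ii) together with $1/(1-R)\le n$:
$$\mathbb P_\infty(V\ge y)\le nC^n\sum_{v\in\mathbb Z}s^{-v}\min\{1,s^{-\frac{10}9(\kappa y-v)}\}\le nC^nz^{-y}\sum_{v\in\mathbb Z}s^{-|\kappa y-v|/9}.$$
Since $\ln z\ge m/n$, we have $\ln s\ge n^{-2}$, and the last sum is $O(n^2)$. This proves (11).

Apply Lemma 2(i) with $\phi=(V-B+1-x/24)^+$, and integrate (11). Using $z\le R_0^{-2}$, we get
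$$\mathbb P(h_1=B,\ S-h_1\ge x)\le C^nz^{-B-x/24}\le C^ne^{-C_1n/24}z^{-B}.$$
The constant $C$ here does not depend on $C_1$. For large $C_1$ the bound is at most $z^{-B}/n\le\frac mkz^{-B}$.

*Step 2: the other heights have a small sum.* Use (8) with $f(u)=s^u$. By symmetry, $\mathbb E[I_is^u]=\mathbb E[I_1s^{kh_i-S}]$. Divide (8) by $z-1=(n-1)(1-1/s)$, and note that $1-s^{-k}\le2\ln z\le2(z-1)$. The result is
$$z^B\,\mathbb E\Big[I_1\,s^{-(S-h_1)}\,\frac1{n-1}\sum_{i\ne1}\big(1-s^{-k(B-h_i)}\big)\Big]\le\frac{2m}k. \tag{12}$$
By concavity, each summand is at least $(1-h_i/B)(1-z^{-B})$, and in particular it is nonnegative.

The hypothesis $mB\ge4C_1n$ gives $z^{-B}\le1/2$ and $x\le(n-1)B/2$. So the average over $i$ in (12) is at least $1/4$ when $S-h_1<x$. Also, (6) gives $s^x\le\exp(4C_1/R_0^2)$. Therefore
$$\mathbb P(h_1=B,\ S-h_1<x)\le C\frac mkz^{-B}.$$
Adding the two parts proves the lemma. ∎

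### D. Codes with few parities

Here $k=n$ is allowed. Let $K=k/(1+mB)$, so that $L=\ln(2+K)$.

For $\alpha>0$ and $1\le g\le k$, let $\mathcal I$ be the family of nonempty sets of at most $g$ particles. Write $\bar y_I$ for the average position in $I$, and define the soft minimum
$$\Psi(y)=-\frac1\alpha\ln\sum_{I\in\mathcal I}e^{-\alpha\bar y_I}.$$
Since $\Psi-F$ is bounded, the mean drift of $\Psi$ in steady state is $\lambda^*$.

Let $\langle\cdot\rangle$ denote the average over $I\in\mathcal I$ with weights proportional to $e^{-\alpha\bar y_I}$. Put $\theta_l=\langle\mathbf 1\{l\in I\}/|I|\rangle$, so that $\sum_l\theta_l=1$. Exchanging two particles in $I$ shows that a higher particle has a smaller or equal $\theta_l$.

Moving particle $l$ raises $\Psi$ by $\Delta_l=-\frac1\alpha\ln\langle e^{-\alpha\mathbf 1\{l\in I\}/|I|}\rangle$. Jensen's inequality and the bounds $-\ln x\ge1-x$ and $1-e^{-x}\ge x/(1+x)$ give
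$$\Big\langle\frac{\mathbf 1\{l\in I\}}{|I|+\alpha}\Big\rangle\le\Delta_l\le\theta_l. \tag{13}$$

**Lemma 8.** *For all $2\le k\le n$ and $B\geq1$, we have $\varepsilon\le2m/n+CL/B$.*

*Proof.* Let $g$ be the integer in $[1,k]$ nearest to $\lfloor(mB)^2/(576k)\rfloor$, and let $\alpha=4g\ln(ek/g)/B$.

If $m=0$, then $g=1$. If $m\ge1$, then $k/g\le\max\{1,1152(k/(mB))^2\}$. In both cases $\alpha/g\le CL/B$. Moreover, if $g\ge2$, then $g\ln(ek/g)\le2\sqrt{gk}$ implies $3\alpha\le m$.

Blocked particles are the highest, so each of them has $\theta_l=\theta_{\min}\leq1/k$. By (13), the drift of $\Psi$ is at least
$$1+\Big\langle\frac{m\mathbf 1\{l^*\in I\}-\alpha}{|I|+\alpha}\Big\rangle-Z\theta_{\min}.$$

The middle term is at least $-\alpha/g$. This is clear if $g=1$. If $g\ge2$, the sets containing $l^*$ contribute nonnegatively. Pair each $I\not\ni l^*$ of size less than $g$ with $I\cup\{l^*\}$, whose weight is at least as large. Each pair contributes nonnegatively, because
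$$\frac{m-\alpha}{|I|+1+\alpha}\ge\frac\alpha{|I|+\alpha}.$$
The only unpaired negative terms have $|I|=g$, which proves the claim.

Taking expectations and using $\lambda^*=1+(m-\mathbb EZ)/k$, we get
$$\mathbb E\big[Z(1/k-\theta_{\min})\big]\le m/k+\alpha/g. \tag{14}$$

The singleton $\{l^*\}$ shows that $\sum_Ie^{-\alpha(\bar y_I-F)}\ge1$. So $\alpha\langle\bar y_I-F\rangle$ is at most the entropy of the weights, which is at most $\ln|\mathcal I|\le g\ln(ek/g)$. Hence
$$\theta_{\min}S\le\sum_l\theta_l(y_l-F)=\langle\bar y_I-F\rangle\le B/4.$$
When $S\ge kB/2$, this gives $\theta_{\min}\le1/(2k)$. So (14) yields
$$\mathbb E[Z;\,S\ge kB/2]\le2m+2k\alpha/g.$$
On the other hand, (5) yields $\mathbb E[Z;\,S<kB/2]\le n/B$. Add these two bounds and divide by $n$. ∎

**Lemma 9.** *If $m=0$ or $K\ge324$, then $\varepsilon\ge c\min\{1,L/B\}$.*

*Proof.* In both cases $K\ge2$, so $\ln K\ge L/2$. Take $g=1$ and $\alpha=\min\{1,(\ln K)/(2B)\}$.

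All particles lie within distance $B$ of one another, and $e^{\alpha B}\le\sqrt K$. So
$$\theta_{\max}\le\frac{\sqrt K}{\sqrt K+k-1}\le\min\Big\{\frac23,\frac{\sqrt K}k\Big\}.$$
With $\beta=1-e^{-\alpha}$, the power series of the logarithm gives
$$\alpha\Delta_l=-\ln(1-\beta\theta_l)\le\beta\theta_l+(\alpha-\beta)\theta_l^2.$$
Since $1-\beta/\alpha\ge\alpha/3$, the drift of $\Psi$ is at most
$$1-\frac\alpha3(1-\theta_{\max})+m\theta_{\max}\le1-\frac\alpha9+\frac{m\sqrt K}k.$$
The last term vanishes if $m=0$. If $K\ge324$, then $\alpha B\ge1$, and the term is at most $1/(B\sqrt K)\le\alpha/18$. Therefore $\varepsilon=1-R\lambda^*\ge1-\lambda^*\ge\alpha/18$. ∎

### E. The throughput theorems

**Proof of Theorem 1.** (a) Let $mB\ge k$. If $R\le R_0$, apply Lemma 6.

Suppose $R>R_0$, so that $z\le R_0^{-2}$. By (7), $\Lambda\asymp\frac mkz^{-B}$ and $\Lambda\le1$. The lower bound follows from (9). If $mB\ge4C_1n$, the upper bound is Lemma 7.

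It remains to treat $k\le mB<4C_1n$. Here $L\le\ln3$ and $1/B\le m/k$, so Lemma 8 gives $\varepsilon\le Cm/k$. By (6), $z\le e^{2m/k}$, and so (7) gives
$$\Lambda\ge\frac mke^{-4mB/k}\ge c\,\frac mk.$$
Thus $\varepsilon\le C\Lambda$ in this range too.

(b) Let $mB<k$. Then $m/n<1/B$, and the upper bound follows from Lemma 8 and $\varepsilon\le1$.

The lower bound is Lemma 9, unless $m\ge1$ and $K<324$. In that case $k<648mB$ and $L\le\ln326$. Inequality (9) then gives
$$\frac{\varepsilon}{1-\varepsilon}\ge e^{-2}\frac mke^{-4mB/k}\ge\frac{e^{-6}}{648B},$$
which is the required bound. ∎

**Proof of Theorem 2.** For $R\le R_0$ the first statement is Lemma 6. For $R_0<R\le1/2$ it follows from Theorem 1(a), after increasing $C$.

For (4), use Lemma 3(iii). The event $M\ge\kappa B+1$ needs at least $B+1$ summands. The number of $(B+1)$-tuples from $\{1,\dots,\kappa\}$ with sum at least $\kappa B+1$ is $\binom{k+t}{t+2}$. Hence
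$$\psi(\kappa B+1)=(1-\rho)\binom{k+t}{t+2}(n-1)^{-(t+2)}+O(\rho^{t+3}).$$
The binomial coefficient is at least $\kappa^{t+2}/(t+2)!$, so the error term is negligible for fixed $t$ as $\rho\to0$. Now apply (7). ∎

**Proof of Corollary 3.** Combine Theorem 1(a) with (6) and (7). ∎

### F. The latency theorem

**Proof of Theorem 4.** For the saturated system, define
$$\Gamma(p)=\lim_{\tau\to\infty}\big(\mathbb E_pF(\tau)-\mathbb E_0F(\tau)\big),$$
where the subscript is the initial position vector. The limit exists because the height chain is finite and irreducible.

Let $\Delta_i$ now denote the change in $\Gamma$ at an event of clock $i$. Monotonicity gives $F\le\Gamma\le\max_ip_i$ and $0\le\Delta_i\le1$. Also $\Delta_i=0$ when $h_i=B$. The Poisson equation gives $\sum_i\Delta_i=\lambda^*$ in every state.

In the system with arrivals, put $p_i=\max(c_i,F)$. This vector evolves as in the saturated system, except that clock $i$ is suppressed while $c_i>A$. The system is a stable QBD process in the level $A-F$, so this level has a geometric tail [14].

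Put
$$X=A-\Gamma(p),\qquad J=\sum_{i:\,c_i>A}\Delta_i,\qquad n_0=\lceil n/k\rceil.$$
Each server holds at most one claim on a batch that has not arrived, and such batches fill in order. So $\max_ip_i\le A+n_0$, and $X\ge-n_0$. If $J>0$, then $A<F+B$, and so $X\le t$.

Stationarity of $X$ gives
$$\mathbb EJ=\lambda^*-\lambda,\qquad \mathbb E\sum_{c_i\le A}\Delta_i=\lambda.$$
Stationarity of $X^2$ gives
$$2(\lambda^*-\lambda)\,\mathbb EX=\lambda+\mathbb E\sum_{c_i\le A}\Delta_i^2+2\,\mathbb E[XJ].$$
The middle term on the right lies in $[0,\lambda]$. Therefore
$$\frac\lambda{2(\lambda^*-\lambda)}-n_0\le\mathbb EX\le\frac\lambda{\lambda^*-\lambda}+t.$$

The number of waiting batches is $(A-F)^+$, which lies between $X$ and $X+B+n_0$. By Little's law, the mean time that a batch spends in the buffer is $\mathbb E(A-F)^+/\lambda$.

When a batch leaves the buffer, all its jobs have started. Its remaining time is stochastically at most the maximum of $k$ independent unit exponentials, whose mean is $\sum_{j\le k}1/j$. Both bounds follow. ∎
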